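\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defin}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}
\title[Fuller Phenomenon in all inputs at once]{Fuller Phenomenon in all inputs at once: open sets of examples with many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Fuller's problem with $m$ coupled inputs bounded by a cube, the junction with the singular arc is known to be nonanalytic. One could hope that, for generic initial states, all the inputs but one become singular beforehand, so that the junction is the scalar one.

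This reduction is shown to hold on an open set of initial states for every invertible coupling matrix, but not to be generic. For each sufficiently large $m$ there is an open set of matrices, each with an open set of initial states, for which every input has bang arcs and discontinuities accumulating at the junction. Near the equilibrium, these examples survive the addition of smooth position dependent forces vanishing there and of higher order terms in the cost.

The construction rests on attracting logarithmic spirals. It also gives, for suitable circular cones as control sets, an open set of initial states whose optimal controls have no discontinuity shortly before the junction.
\end{abstract}

\maketitle

An optimal control may switch infinitely often before reaching a singular arc. This was discovered by Fuller \cite{F}, related to the parity of the order of the arc by McDanell and Powers \cite{MP}, and shown to be stable by Kupka \cite{K} and by Zelikin and Borisov \cite{ZB}. For one input, Fuller's example is the standard local model of a junction of order two.

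Oda and Tonelli \cite{OT} carried the parity theorem over to several inputs. They applied it to an extension of Fuller's example with control in a cube, and to a family of Hamiltonian systems. Their conclusion is that the junction is not analytic, which leaves open how many inputs take part in it. When the inputs are uncoupled, the components generically stop at different times, and the last junction involves a single input. The natural improvement of \cite{OT} would say that this is always the generic situation.

Junctions that do not reduce to one input are known. For control in a disk there are optimal logarithmic spirals \cite{ZB,CM}, but Manita and Ronzhina \cite{MR} computed their characteristic exponents and found them orbitally unstable. For control in a triangle, Zelikin, Lokutsievskiy and Hildebrand \cite{ZLH} found chaotic junctions, carried by a fractal set of horseshoe type. These results do not provide an open set of initial states with such junctions.

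Here it is proved that the improvement is false, already for the example of \cite{OT}. For every sufficiently large number of inputs, and for open sets of matrices and initial states, \emph{all} the inputs chatter at the junction (Theorem \ref{t:main}). The same happens in the corresponding Hamiltonian systems (Theorem \ref{t:ham}). In the opposite direction, the linear problem always has another open set of initial states with scalar junction (Theorem \ref{t:scalar}), so ``open'' cannot be replaced by ``dense''. The main step is to find a symmetric control set in $\R^4$ whose spirals attract all nearby optimal trajectories. The cube is then treated as a degenerate perturbation of that set.

\section{Introduction}

Given an invertible $m\times m$ matrix $M$, consider the problem (F):
\begin{align*}
\text{minimize }&\ \frac12\int_0^\infty |x|^2\,dt\\
\text{subject to }&\begin{cases}
\ddot x=Mu,\quad |u_j|\le 1,\ j=1,\dots,m,\\
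(x,\dot x)(0)=z=(x_0,v_0)\in\R^{2m}.
\end{cases}
\end{align*}
Its solutions reach the origin in finite time. With $M=M_1M_2$, it is the example of \cite[Section 4]{OT} with the origin as target. If $p$ is the adjoint variable of the velocity and $\phi=M^\intercal p$ is the vector of switching functions, Pontryagin's Maximum Principle gives
\begin{equation}\label{e:pmp}
\ddot p=-x,\qquad \phi^{(4)}=-M^\intercal Mu,\qquad u_j\phi_j=|\phi_j|.
\end{equation}
So the origin is a singular arc of order two, with the strict Generalized Legendre-Clebsch Condition.

Almost everywhere on $\{\phi_j=0\}$ one has $\phi_j^{(4)}=0$. The principal submatrices of $M^\intercal M$ are invertible, so the signs of the $\phi_j$ determine $u$ almost everywhere. Hence $u$ takes its values in a fixed finite set, and each $u_j$ has a discontinuity in any interval where it is not almost everywhere constant.

Other control sets will be needed. A \emph{body} is a compact convex set $K\subset\R^m$ with $0$ in its interior. Put
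\[
U_K=\{a:\ip ag\le1\text{ for all }g\in K\},\qquad h_K(p)=\max_{a\in U_K}\ip ap,
\]
so that $K=\{h_K\le1\}$. Let (F$_K$) be the problem above with the constraint $\ddot x\in U_K$. If $b_1,\dots,b_m$ are the rows of $M^{-1}$, then (F) is the case
\begin{equation}\label{e:cube}
K=\conv\{\pm b_j\},\quad u_j=\ip{b_j}{\ddot x},\quad p=\sum_j\phi_jb_j,\quad h_K(p)=\sum_j|\phi_j|.
\end{equation}

A \emph{$K$-extremal} is a compactly supported $p\in C^{3,1}([0,\infty);\R^m)$ whose \emph{control} $a=-p^{(4)}$ satisfies $a\in U_K$ and $\ip ap=h_K(p)$ almost everywhere. Its \emph{initial state} is $-(\ddot p,p^{(3)})(0)$. Its \emph{junction time} $T(p)$ is the least $T\geq0$ such that $p=0$ on $[T,\infty)$.

For any $C^{3,1}$ curve $\eta$ set
\begin{equation}\label{e:V}
V_\eta=\ip{\eta}{\eta^{(3)}}-\ip{\dot\eta}{\ddot\eta}
=\frac12\frac{d^3}{dt^3}|\eta|^2-2\frac{d}{dt}|\dot\eta|^2 .
\end{equation}
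Then $-\dot V_\eta=|\ddot\eta|^2-\ip\eta{\eta^{(4)}}$. In particular, an extremal has
\[
V_p(t)=\int_t^\infty\big(|\ddot p|^2+h_K(p)\big).
\]
Also, on an interval of length $\ell$, Taylor's formula applied to the scalar projections of $\eta$ gives, with an absolute constant,
\begin{equation}\label{e:taylor}
\|\eta\|_\infty+\ell\|\dot\eta\|_\infty\le C_0\big(\ell^{-1}\|\eta\|_{L^1}+\ell^{3/2}\|\ddot\eta\|_{L^2}\big).
\end{equation}

The next lemma is an instance of the energy method for compactness of supports \cite{B,ADS}. It matters that its constant does not depend on the dimension.

\begin{lem}\label{l:core}
For each $c_0>0$ there is $C>0$ with the following property. Let $\eta$ be a $C^{3,1}$ curve on $I=[t_0,t_1]$ with $\ip\eta{\eta^{(4)}}\le-c_0|\eta|$ almost everywhere, and let $e=V_\eta(t_0)-V_\eta(t_1)$. If $t_1-t_0\ge3Ce^{1/5}$, then $|\eta|\le Ce^{4/5}$ and $|\dot\eta|\le Ce^{3/5}$ on $I$, and $\eta=0$ on $[t_0+Ce^{1/5},t_1-Ce^{1/5}]$.
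\end{lem}

\begin{proof}
The function $V_\eta$ is nonincreasing and $\int_I(|\ddot\eta|^2+c_0|\eta|)\le e$. One may assume $e>0$. The two bounds follow from \eqref{e:taylor} with $\ell=e^{1/5}$.

Now let $\ell=Le^{1/5}$, and average \eqref{e:V} against a nonnegative bump function rescaled to a subinterval of length $\ell$. After integration by parts, the average has modulus at most $C_1(L^{-3}+L^{-1})e$, where $C_1$ depends only on $c_0$. Fix $L\ge1$ so that this is at most $e/4$. Using the subintervals at the two ends of $I$ and monotonicity, one gets
\[
V_\eta(t_0+\ell)-V_\eta(t_1-\ell)\le e/2 .
\]
Repeat on the shorter interval, and so on. The total length removed at each end is at most $Le^{1/5}/(1-2^{-1/5})$, so for large $C$ there is room for all the steps. On the remaining interval $V_\eta$ is constant, hence $\eta=0$.
\end{proof}

If $K$ lies in a ball of radius $R$ about $0$, then $h_K(p)\ge|p|/R$. Therefore every $K$-extremal satisfies, with $C=C(R)$,
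\begin{equation}\label{e:bounds}
|p|\le CV_p^{4/5},\qquad|\dot p|\le CV_p^{3/5},\qquad T(p)\le t+CV_p(t)^{1/5}.
\end{equation}

The following facts are known (see \cite[Theorem 1]{ZLH} for the plane). A short proof is included for completeness.

\begin{lem}\label{l:exist}
Each $z$ is the initial state of exactly one $K$-extremal $p$. The curve $x=-\ddot p$ is the unique solution of {\rm(F$_K$)}, and $(x,\dot x)$ first vanishes at $T(p)$. Two $K$-extremals with the same value of $(p,\dot p)$ at some instant coincide from then on.
\end{lem}

\begin{proof}
Let $D(p)=\int_0^\infty(\frac12|\ddot p|^2+h_K(p))$ and minimize $D(p)+\ip{v_0}{p(0)}-\ip{x_0}{\dot p(0)}$. By \eqref{e:taylor} the boundary terms are $O(D^{4/5}+D^{3/5})$, so the direct method gives a minimizer. The Euler-Lagrange conditions are $-p^{(4)}\in\partial h_K(p)$ and $-(\ddot p,p^{(3)})(0)=z$. Lemma \ref{l:core}, on arbitrarily long intervals, shows that the support is compact.

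If $y$ is admissible with initial state $z$, then $\int\ip x{y-x}=\int\ip p{a-\ddot y}\ge0$. Hence $\int|y|^2\ge\int|x|^2+\int|y-x|^2$, which gives optimality and the uniqueness of $x$ and $p$. If $(x,\dot x)(t)=0$, then $V_p(t)=0$, so $t\ge T(p)$.

Finally, the difference $q$ of two extremals satisfies $\ip q{q^{(4)}}\le0$ by the maximum condition. So $\int_t^\infty|\ddot q|^2\le V_q(t)$, and $V_q(t)=0$ if $q(t)=\dot q(t)=0$.
\end{proof}

\section{Definitions and a compactness lemma}

\begin{defin}[Scalar junction]
A solution of {\rm(F)} with $T=T(p)>0$ has a scalar junction if all the $\phi_j$ but one vanish on a left neighborhood of $T$.
\end{defin}

By \eqref{e:cube}, such a solution ends on a line $\R b_j$, where it solves Fuller's original problem. The singular inputs may still jump, because they are then multiples of $u_j$. For this reason the next definition asks for more than discontinuities.

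\begin{defin}[Chattering input]
The input $u_j$ chatters at the junction if every left neighborhood of the junction time contains both an interval where $\phi_j\ne0$ and a discontinuity of $u_j$.
\end{defin}

\begin{defin}[Renormalization]
For an extremal $p$ and $0<\tau\le T=T(p)$, let $N_\tau p(t)=\tau^{-4}p(T-\tau+\tau t)$.
\end{defin}

Then $N_\tau p$ is an extremal with junction time $1$. Moreover $N_{\tau'}N_\tau=N_{\tau'\tau}$ and $V_{N_\tau p}(0)=\tau^{-5}V_p(T-\tau)$.

Bodies of different dimensions will be compared through the inclusions $\R^1\subset\R^2\subset\dots\subset\ell^2$ and the Hausdorff distance $d_H$. In the next lemma the control sets $U_{K_n}$ need not be uniformly bounded.

\begin{lem}\label{l:compact}
Let $K_n,K$ be bodies, of any dimensions, with $d_H(K_n,K)\to0$, and let $p_n$ be $K_n$-extremals.
\begin{enumerate}
\item If $V_{p_n}(0)$ is bounded, a subsequence converges in $C^1([0,\infty))$ to a $K$-extremal $p$. Along it $T(p_n)\to T(p)$, $V_{p_n}\to V_p$ locally uniformly on $(0,\infty)$, and $\int_Ih_{K_n}(p_n)\to\int_Ih_K(p)$ for each compact interval $I\subset(0,\infty)$.
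\item If the initial states converge to a state $z$ of {\rm(F$_K$)}, then the same holds for the whole sequence, $p$ has initial state $z$, and $V_{p_n}(0)\to V_p(0)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{e:bounds}, the $p_n$ are supported in a fixed interval and bounded in $H^2$. Let $\pi$ be the orthogonal projection onto the span of $K$. Hausdorff convergence gives
\[
|p_n-\pi p_n|\le o(1)\,h_{K_n}(p_n),\qquad h_K(\pi p_n)\le(1+o(1))\,h_{K_n}(p_n).
\]
So $p_n-\pi p_n\to0$ in $L^1$, and then in $C^1$ by \eqref{e:taylor} with small $\ell$. A subsequence of $\pi p_n$ converges in $C^1$ to some $p$.

Given $g\in K$, take $g_n\in K_n$ with $g_n\to g$. The inequality $-\ip{p_n}{g_n}^{(4)}\le1$ passes to the limit in distributions. Since $K$ is a body, $a=-p^{(4)}$ is a bounded function with values in $U_K$. By the last expression in \eqref{e:V}, $V_{p_n}\to V_p$ in distributions. These functions are monotone and the limit is continuous, so the convergence is locally uniform on $(0,\infty)$. By lower semicontinuity of each of the two terms,
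\[
\int_I\big(|\ddot p|^2+h_K(p)\big)\le\lim\int_I\big(|\ddot p_n|^2+h_{K_n}(p_n)\big)=\int_I\big(|\ddot p|^2+\ip ap\big).
\]
As $\ip ap\le h_K(p)$, equality holds. Thus $p$ is a $K$-extremal and each term converges. Uniform convergence gives $\liminf T(p_n)\ge T(p)$, and \eqref{e:bounds} gives $\limsup T(p_n)\le t$ for every $t>T(p)$.

(2) Let $(x_n,v_n)$ be the initial states. Then $V_{p_n}(0)=\ip{\dot p_n(0)}{x_n}-\ip{p_n(0)}{v_n}$, which together with \eqref{e:bounds} bounds $V_{p_n}(0)$. Pass to a subsequential limit in
\[
\Big\langle p_n(0)+t\dot p_n(0)-\tfrac{t^2}2x_n-\tfrac{t^3}6v_n-p_n(t),\,g_n\Big\rangle\le\tfrac{t^4}{24}.
\]
This gives $p(t)=p(0)+t\dot p(0)-\frac{t^2}2x_0-\frac{t^3}6v_0+O(t^4)$, so $p$ has initial state $z$. Uniqueness yields convergence of the whole sequence, and the formula for $V_{p_n}(0)$ yields the last claim.
\end{proof}

In particular, for a fixed body, $p$, $T(p)$ and $V_p(0)$ depend continuously on $z$.

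\section{Junctions that reduce to Fuller's example}

\begin{teo}\label{t:scalar}
For every invertible $M$, the problem {\rm(F)} has a nonempty open set of initial states with scalar junction.
\end{teo}

\begin{proof}
Number the inputs so that $|b_1|$ is maximal. For $j\ne1$ the numbers $k_j=\ip{b_j}{b_1}/|b_1|^2$ satisfy $|k_j|<1$. The orthogonal projection of an extremal onto $b_1^\perp$ is $\eta=\sum_{j\ne1}\phi_j(b_j-k_jb_1)$. Hence, for some $c_0>0$,
\[
\ip\eta{\eta^{(4)}}=-\sum_{j\ne1}\phi_j(u_j-k_ju_1)\le-\sum_{j\ne1}(1-|k_j|)|\phi_j|\le-c_0|\eta| .
\]
If $\varphi\ne0$ is an extremal for the body $[-1,1]$, then $\varphi b_1/|b_1|^2$ is an extremal of (F), with $u_j=k_ju_1$ and $\eta=0$. For nearby initial states, $V_\eta(0)$ is close to $0$ and $T(p)$ is close to $T(\varphi)>0$. By Lemma \ref{l:core}, $\eta$ vanishes from the instant $CV_\eta(0)^{1/5}<T(p)$ on, and so do the $\phi_j$ with $j\ne1$.
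\end{proof}

\section{Attracting logarithmic spirals}

Let the index $k$ run over $\{0,1\}$ or over $\{1,2\}$, and let $w_k>0$ have sum $1$. Consider the closed curve
\[
\gamma(\theta)=\big(\sqrt{w_k}\,e^{\ii k\theta}\big)_k
\]
in the unit sphere of $\R\times\C=\R^3$ or of $\C^2=\R^4$, respectively. It is an orbit of the rotations $R_\theta$ that multiply the $k$-th coordinate by $e^{\ii k\theta}$. Define $\omega>0$ and $\kappa$ by
\begin{equation}\label{e:moments}
\sum_kw_k(k\omega)^2=\kappa,\qquad\sum_kw_k(k\omega)^4=5\kappa .
\end{equation}
Suppose that $\kappa>4/5$, and put
\[
r=\frac1{30\kappa-24},\qquad \Pi(\lambda)=(\lambda+1)(\lambda+2)(\lambda+3)(\lambda+4).
\]
The \emph{spirals} are the curves
\[
S_\alpha(t)=r(1-t)^4\,\gamma\big(\alpha+\omega\log(1-t)\big),\qquad 0\le t<1,
\]
extended by zero. They satisfy $-S_\alpha^{(4)}(t)=\hat a(\alpha+\omega\log(1-t))$, where
\[
\hat a(\theta)=-r\big(\Pi(\ii k\omega)\sqrt{w_k}\,e^{\ii k\theta}\big)_k .
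\]
Since $\Pi(\ii\nu)=\nu^4-35\nu^2+24+10\ii\nu(5-\nu^2)$, the equations \eqref{e:moments} give $\ip{\hat a}{\gamma}=1$ and $\ip{\hat a}{\gamma'}=0$. The distance to the spirals will be denoted by
\[
d(p)=\min_\alpha\|p-S_\alpha\|_\infty .
\]

\begin{defin}[Adapted body]
A body $K$ is adapted to $\gamma$ if it contains $\gamma$, is invariant under the $R_\theta$, and $U_K$ contains every $a$ sufficiently close to $\hat a(0)$ with $\ip a{\gamma(0)}=1$ and $\ip a{\gamma'(0)}=0$.
\end{defin}

For such a body $h_K(\gamma)=1$, and the spirals are $K$-extremals.

\begin{teo}\label{t:spiral}
Let $K$ be adapted to $\gamma$ and suppose that
\begin{equation}\label{e:range}
\frac45<\kappa<\frac{19+\sqrt{385}}{10}=3.862\ldots
\end{equation}
There are $\epsilon_0,\mu,C_*>0$ such that every $K$-extremal with $d(p)\le\epsilon_0$ has $T=T(p)>\frac12$ and is analytic on $[\frac12,T)$. Moreover, for some $\alpha$ and with $\theta=\alpha+\omega\log(T-t)$, on this interval
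\[
\big|(T-t)^{-4}p(t)-r\gamma(\theta)\big|+\big|a(t)-\hat a(\theta)\big|\le C_*(T-t)^\mu .
\]
In particular, if $T=1$, then $d(N_\tau p)\le C_*\tau^\mu$ for $\tau\le\frac12$.
\end{teo}

\begin{proof}
Let $\mathcal C=\{\rho\gamma(\theta):\rho>0,\ \theta\in\R\}$, an embedded surface. A four parameter family of extremals on $\mathcal C$ will be built, and then every nearby extremal will be shown to join it.

\emph{The equations on $\mathcal C$.} Let $s=\log(T-t)$ and consider
\begin{equation}\label{e:ansatz}
p=(T-t)^4\rho(s)\,\gamma(\theta),\qquad\theta=\omega s+\beta(s).
\end{equation}
Then $a=-p^{(4)}=-\Pi(\partial_s)[\rho\gamma(\theta)]$. Impose
\begin{equation}\label{e:reduced}
\ip a{\gamma(\theta)}=1,\qquad\ip a{\gamma'(\theta)}=0 .
\end{equation}
Since $\gamma\perp\gamma'$, these equations can be solved for $\rho^{(4)}$ and $\beta^{(4)}$. By rotation invariance they form an analytic autonomous system for
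\[
Y=(\rho,\rho',\rho'',\rho''',\beta',\beta'',\beta''')\in\R^7,
\]
with the equilibrium $Y_*=(r,0,\dots,0)$. Along its solutions, $R_{-\theta}a$ is an analytic function of $Y$, equal to $\hat a(0)$ at $Y_*$.

Write $\rho=r(1+\xi_1)$, $\beta=\omega\xi_2$ and $\zeta_k=\ii k\omega$. The linearization of \eqref{e:reduced} is
\[
\re\sum_kw_k\zeta_k^{\,l}\Big[\Pi(\zeta_k+\partial_s)\xi_1+\zeta_k\big(\Pi(\zeta_k+\partial_s)-\Pi(\zeta_k)\big)\xi_2\Big]=0,\qquad l=0,1 .
\]
For $l=0,\dots,5$ the sums $\re\sum w_k\zeta_k^{\,l}$ are $1,0,-\kappa,0,5\kappa,0$. With $W=\lambda^2+5\lambda$,
\begin{multline*}
\Pi(\zeta+\lambda)=(W+4)(W+6)+2(W+5)(2\lambda+5)\zeta\\
+(6W+35)\zeta^2+2(2\lambda+5)\zeta^3+\zeta^4 .
\end{multline*}
So the characteristic matrix is
\[
\begin{pmatrix}(W+4)(W+6)-6\kappa(W+5)&-2\kappa W(2\lambda+5)\\
-2\kappa W(2\lambda+5)&-\kappa W(W-20)\end{pmatrix}.
\]
As $(2\lambda+5)^2=4W+25$, its determinant is
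\begin{equation}\label{e:det}
-\kappa\,W(W+4)\big[W^2+(10\kappa-14)W+150\kappa-120\big].
\end{equation}

The factor $W(W+4)$ gives $\lambda=0,-5,-1,-4$. The root $0$ corresponds to constant $\beta$ and is absent from the system for $Y$. Each root $W$ of the bracket gives two exponents with sum $-5$. One of them has positive real part exactly when $W$ is to the right of the parabola $\{-y^2+5\ii y:y\in\R\}$, that is, when $25\re W+(\im W)^2>0$. For nonreal roots this quantity equals
\[
6+95\kappa-25\kappa^2,
\]
which is positive by \eqref{e:range}. Within \eqref{e:range}, real roots occur only for $\kappa<1$, and then they are positive, as their sum and product are. Hence $Y_*$ is hyperbolic, with an unstable manifold of dimension two.

\emph{The family.} Let $\mathcal D$ be a small open disk about $Y_*$ in that manifold. For some $\mu>0$, the solutions with $Y(0)\in\mathcal D$ satisfy
\[
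|Y(s)-Y_*|\le Ce^{\mu s}|Y(0)-Y_*|,\qquad s\le0 .
\]
Given $|T-1|<\frac1{10}$, $|\beta(0)|<1$ and $Y(0)\in\mathcal D$, define $p$ on $[\frac12,T)$ by \eqref{e:ansatz}, and extend it by zero. It is of class $C^{3,1}$. Since $K$ is adapted, \eqref{e:reduced} gives $a\in U_K$ and $\ip ap=h_K(p)$. So $p$ is an extremal on $[\frac12,\infty)$. It has the asserted asymptotics, with $\alpha=\beta(-\infty)$ and uniform constants.

The map $(T,\beta(0),Y(0))\mapsto(p,\dot p)(\frac12)$ is continuous, with values in the tangent bundle of $\mathcal C$, which has dimension four. It is injective, because by Lemma \ref{l:exist} its value determines $p$ on $[\frac12,\infty)$, and $p$ determines the parameters. By invariance of domain, its image is a neighborhood of $(S_0,\dot S_0)(\frac12)$ in that bundle.

\emph{Nearby extremals fall on $\mathcal C$.} Let $p_n$ be $K$-extremals, with controls $a_n$, that converge uniformly to $S_0$. The $a_n$ are uniformly bounded, so the convergence holds in $C^3$ on $I=[\frac14,\frac34]$. The nearest point projection $\pr$ onto $\mathcal C$ is smooth near $S_0(I)$. Write $\pr p_n=\rho_n\gamma(\theta_n)$ and $\eta_n=p_n-\pr p_n$. Then $\eta_n\to0$ in $C^3(I)$.

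Differentiate $\eta_n$ four times and subtract the same formula for $S_0-\pr S_0=0$. Since $\hat a(\theta_n)\to-S_0^{(4)}$, one gets, uniformly on $I$,
\[
\eta_n^{(4)}=-\big(\mathrm{Id}-D\pr(p_n)\big)\big(a_n-\hat a(\theta_n)\big)+o(1).
\]
The range of $D\pr(p_n)$ is orthogonal to $\eta_n$, so
\begin{equation}\label{e:normal}
\ip{\eta_n}{\eta_n^{(4)}}=-\ip{\eta_n}{a_n-\hat a(\theta_n)}+o(1)|\eta_n| .
\end{equation}
The vector $\eta_n$ is orthogonal to $\gamma(\theta_n)$ and $\gamma'(\theta_n)$. As $K$ is adapted, there is a fixed $c_0>0$ such that $\tilde a=\hat a(\theta_n)+2c_0\eta_n/|\eta_n|\in U_K$ wherever $\eta_n\ne0$. The maximum condition gives $\ip{a_n-\tilde a}{p_n}\ge0$. On the other hand, $\ip{a_n}{\gamma(\theta_n)}\le1=\ip{\tilde a}{\gamma(\theta_n)}$ gives $\ip{a_n-\tilde a}{\pr p_n}\le0$. Subtracting,
\[
\ip{\eta_n}{a_n-\hat a(\theta_n)}\ge2c_0|\eta_n| .
\]

By \eqref{e:normal}, Lemma \ref{l:core} applies to $\eta_n$ for large $n$, with $e\to0$. Hence $\eta_n=0$ near $t=\frac12$, and $(p_n,\dot p_n)(\frac12)$ lies in the neighborhood found above. By Lemma \ref{l:exist}, $p_n$ coincides on $[\frac12,\infty)$ with a member of the family. The sequence was arbitrary, so this holds for all extremals within some distance $\epsilon_0$ of $S_0$. Rotations take care of the other $S_\alpha$.
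\end{proof}

\begin{remark}
The disk corresponds to the single frequency $k=1$, that is, to $\kappa=5$. The bracket in \eqref{e:det} is then $W^2+36W+630$, the polynomial found in \cite{MR} (with the opposite sign of $\lambda$). The role of the second frequency is to bring $\kappa$ into the range \eqref{e:range}.
\end{remark}

\begin{cor}\label{c:cone}
Let $\vartheta\in(0,\frac\pi2)$ satisfy $\frac4{25}<\cos^2\vartheta<\frac{19+\sqrt{385}}{50}$, which holds for $28.5^\circ\le\vartheta\le66.4^\circ$. Let $L>4\sin\vartheta/(25\cos^2\vartheta-4)$. Take as control set the circular cone of half-angle $\vartheta$
\[
U=\{(a_0,a_1)\in\R\times\C:\ a_0\sin\vartheta+|a_1|\cos\vartheta\le1,\ a_0\ge-L\}.
\]
Then, for a nonempty open set of initial states, the optimal control is analytic on an interval $(t_0,T)$ ending at the junction, and turns infinitely often around the axis there.
\end{cor}

\begin{proof}
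Take $w_0=\sin^2\vartheta$ and $w_1=\cos^2\vartheta$, so that $\omega=\sqrt5$ and $\kappa=5\cos^2\vartheta$. The point $\hat a(0)=r(-24\sin\vartheta,126\cos\vartheta)$ is interior to a generating segment of the cone. Hence the polar of $U$ is adapted. Apply Theorem \ref{t:spiral} and the continuous dependence on $z$.
\end{proof}

A cube is centrally symmetric, so a symmetric example is needed. From now on
\[
\gamma(\theta)=\frac1{\sqrt{21}}\big(\sqrt{20}\,e^{\ii\theta},e^{2\ii\theta}\big),\qquad K_*=\conv\{\pm\gamma(\theta):\theta\in\R\}\subset\R^4 .
\]
Here $\omega^2=10/3$, $r=7/632$, and $\kappa=80/21=3.809\ldots$ satisfies \eqref{e:range}.

\begin{lem}\label{l:adapted}
The function $F(\theta)=\ip{\hat a(0)}{\gamma(\theta)}$ satisfies $F''(0)<0$, and $|F(\theta)|<1$ for $\theta\notin2\pi\mathbb Z$. Consequently $K_*$ is adapted to $\gamma$.
\end{lem}

\begin{proof}
From $\Pi(\ii\omega)=-\frac{734}9+\frac{50}3\ii\omega$ and $\Pi(2\ii\omega)=-\frac{2384}9-\frac{500}3\ii\omega$ one finds
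\[
2133\,F=1835\cos\theta+298\cos2\theta-375\,\omega\sin\theta\,(1-\cos\theta).
\]
So $F(\pi)=-1537/2133$. Elsewhere let $y=\tan(\theta/2)$. Then
\begin{align*}
2133(1+y^2)^2(1-F)&=y^2(6054+1500\,\omega y+3670y^2),\\
2133(1+y^2)^2(1+F)&=4266+2478y^2-1500\,\omega y^3+596y^4 .
\end{align*}
The quadratic factor in the first line has negative discriminant. With $y=\omega\xi$, the second line multiplied by $9/2$ is
\begin{multline*}
29800\xi^4-75000\xi^3+37170\xi^2+19197\\
\ge29800\Big(\xi^2-\frac{375}{298}\xi-\frac3{10}\Big)^2+7860\xi^2-22500\xi+16515 .
\end{multline*}
This is positive, because $22500^2<4\cdot7860\cdot16515$. The claims on $F$ follow.

If $a$ is close to $\hat a(0)$, then $f=\ip a\gamma$ is $C^2$-close to $F$. If also $f(0)=1$ and $f'(0)=0$, it follows that $|f|\le1$, that is, $a\in U_{K_*}$.
\end{proof}

\section{Junctions where every input chatters}

Let $\epsilon_0,\mu,C_*$ be given by Theorem \ref{t:spiral} for $K_*$. Since $U_{K_*}$ is bounded, there is $\Lambda$ such that $V_q(0)<\Lambda$ for all $K_*$-extremals with $T(q)=1$. The first lemma says that the spirals keep trapping extremals when $K_*$ is perturbed, even into higher dimension.

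\begin{lem}\label{l:trap}
Given $0<\epsilon\le\epsilon_0$, there are $\delta>0$ and $0<\tau_1\le\frac14$ with the following property. Let $K$ be a body of any dimension with $d_H(K,K_*)<\delta$, and let $q$ be a $K$-extremal with
\begin{equation}\label{e:trap}
T(q)=1,\qquad d(q)\le\epsilon_0,\qquad V_q(0)\le\Lambda .
\end{equation}
Then $d(N_\tau q)<\epsilon$ and $V_{N_\tau q}(0)<\Lambda$ for all $\tau\le\tau_1$.

Moreover, let $\Omega$ be the set of $z\ne0$ whose extremal $p$ is such that $q=N_{T(p)}p$ satisfies both inequalities of \eqref{e:trap} strictly. Then $\Omega$ is open, nonempty, and invariant under $(x_0,v_0)\mapsto(\lambda^2x_0,\lambda v_0)$, $\lambda>0$.
\end{lem}

\begin{proof}
Choose $\tau_1$ with $C_*\tau_1^\mu<\epsilon$. The conclusion implies that $N_\tau q$ satisfies \eqref{e:trap} again. So it suffices to treat $\tau\in[\tau_1^2,\tau_1]$ and iterate.

If no $\delta$ works, there are counterexamples $K_n,q_n,\tau^{(n)}$ with $K_n\to K_*$ and $\tau^{(n)}\to\tau\in[\tau_1^2,\tau_1]$. By Lemma \ref{l:compact}, a subsequence of $q_n$ converges to a $K_*$-extremal $q$ with $T(q)=1$ and $d(q)\le\epsilon_0$. The two quantities to be bounded converge to $d(N_\tau q)\le C_*\tau^\mu<\epsilon$ and to $V_{N_\tau q}(0)<\Lambda$. This is a contradiction.

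The invariance of $\Omega$ is clear. By Lemma \ref{l:compact}(2), $\Omega$ is open and, for small $\delta$, it contains the initial state of $S_0$.
\end{proof}

For $j=1,\dots,m$ call $\theta_j=2\pi j/m$ a \emph{node}, angles being taken modulo $2\pi$. Let $P_m$ be the convex hull of the $2m$ \emph{generators} $\pm\gamma(\theta_j)$, and let $P_m^j$ be the hull of all of them except $+\gamma(\theta_j)$. For large $m$ these are bodies close to $K_*$.

The nodes may be much closer to each other than the error $\epsilon$ of Lemma \ref{l:trap}. So closeness to a spiral does not show by itself that each generator is used. This will follow from a connectedness argument. Fix $J=[\frac1{10},\frac{39}{40}]$.

\begin{lem}\label{l:vertex}
There are $\epsilon_1>0$ and $m_1$ such that, if $m\ge m_1$ and $q$ is a continuous curve in $\R^4$ with $d(q)\le\epsilon_1$, then for every $j$
\[
\int_Jh_{P_m^j}(q)>\int_Jh_{P_m}(q).
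\]
\end{lem}

\begin{proof}
First, there is $0<\Delta\le\frac1{10}$ such that for all large $m$:
\begin{enumerate}
\item[(a)] if $a\in U_{P_m}$ and $f=\ip a\gamma$ equals $1$ at two distinct nodes at distance at most $4\Delta$, then these nodes are consecutive.
\end{enumerate}
Indeed, if there is a node between them, then $f\le1$ at that node, so $f''\ge0$ somewhere between them. If this happened for sequences $\Delta\to0$ and $m\to\infty$, a limit and a rotation would give $f=\ip a\gamma$ with $|f|\le1$, $f(0)=1$ and $f''(0)=0$. The even part of such an $f$ is $\frac13(4\cos\theta-\cos2\theta)$. Then $f(\pi)=-\frac53$, which is absurd.

Let $\|q-S_\alpha\|_\infty\le\epsilon_1$ and $\theta(t)=\alpha+\omega\log(1-t)$. For $t\in J$ put $y(t)=q(t)/h_{P_m}(q(t))\in\partial P_m$. By Lemma \ref{l:adapted} there is $c_1>0$ such that $\ip{\hat a(\theta)}g\le1-c_1$ for all $g=-\gamma(\theta')$, and for all $g=\gamma(\theta')$ with $|\theta'-\theta|\ge\Delta$. For small $\epsilon_1$ and large $m$, the point $y(t)$ is so close to $\gamma(\theta(t))$ that $\ip{\hat a(\theta(t))}{y(t)}>1-c_1$. Therefore:
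\begin{enumerate}
\item[(b)] every expression of $y(t)$ as a convex combination of generators uses some $+\gamma(\theta_l)$ with $|\theta_l-\theta(t)|<\Delta$.
\end{enumerate}

Along $J$ the phase varies by $\omega\log36>2\pi+\frac15$. So on some closed subinterval $J'$ it sweeps exactly $[\theta_j-\Delta,\theta_j+\Delta]$. Suppose that $y(t)\in P_m^j$ for all $t\in J'$. Consider the arcs
\[
A_-=[\theta_j-2\Delta,\theta_j),\qquad A_+=(\theta_j,\theta_j+2\Delta].
\]
Let $Q_\pm$ be the hull of the generators other than $+\gamma(\theta_j)$ and the $+\gamma(\theta_l)$ with $\theta_l\in A_\pm$.

Fix $t\in J'$ and $a\in U_{P_m}$ with $\ip a{y(t)}=1$. Any expression of $y(t)$ uses only generators on which $a$ takes the value $1$. By (a), one of the two arcs, say $A_+$, contains no node with $\ip a{\gamma(\theta_l)}=1$. Then $y(t)\in Q_+$. Also $y(t)\notin Q_-$, since an expression in $Q_-$ would avoid all $+\gamma(\theta_l)$ with $|\theta_l-\theta_j|\le2\Delta$, against (b). The other case is symmetric, so each $y(t)$ belongs to exactly one of the closed sets $Q_\pm$.

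By (b), $y(t)\notin Q_\pm$ at the end of $J'$ where $\theta(t)=\theta_j\pm\Delta$. This contradicts the connectedness of $J'$. Hence $h_{P_m^j}(q)>h_{P_m}(q)$ at some point of $J$. The weak inequality holds everywhere and both sides are continuous, which finishes the proof.
\end{proof}

\begin{teo}\label{t:main}
There is $m_0$ such that for each $m\ge m_0$ there is a nonempty open set $\mathcal M_m$ of invertible $m\times m$ matrices with the following property. For each $M\in\mathcal M_m$, the problem {\rm(F)} has a nonempty open set $\Omega$ of initial states from which all the $m$ inputs chatter at the junction.

More precisely, if $T$ is the junction time, then for every small enough $\tau>0$ and every $j$, the interval $[T-\tau,T-\tau/40]$ contains an arc where $\phi_j>0$ and a discontinuity of $u_j$.

For all small $\varepsilon>0$, the set $\mathcal M_m$ contains the symmetric positive definite matrix $(G+\varepsilon\,\mathrm{Id})^{-1/2}$, where
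\[
G_{jl}=\frac{20}{21}\cos\frac{2\pi(j-l)}m+\frac1{21}\cos\frac{4\pi(j-l)}m .
\]
\end{teo}

\begin{proof}
The functions $\ip{\gamma(\theta)}{S_\alpha}$ form a compact family in $C(J)$, and their fourth derivatives are not constant. Fix $0<\epsilon\le\min\{\epsilon_0,\epsilon_1,1\}$ such that all of them are at distance greater than $3\epsilon$ from the polynomials of degree at most four. Take $\delta$ and $\tau_1$ from Lemma \ref{l:trap}. Take $m_0\ge\max\{m_1,5\}$ such that $d_H(P_m,K_*)<\delta/2$ for $m\ge m_0$, and fix such an $m$.

Consider bases $b_1,\dots,b_m$ of $\R^m$ with
\begin{equation}\label{e:basis}
|b_j-\gamma(\theta_j)|<\delta_m,\qquad j=1,\dots,m,
\end{equation}
where $0<\delta_m\le\min\{\delta/2,\epsilon\}$. Lemma \ref{l:trap} applies to $K=\conv\{\pm b_j\}$ and provides $\Omega$. If $p$ starts in $\Omega$ and $\tau\le\tau_1T(p)$, then $q=N_\tau p$ satisfies
\begin{equation}\label{e:good}
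d(q)\le\epsilon,\qquad V_q(0)\le\Lambda .
\end{equation}
So it is enough to prove, for small $\delta_m$, that along any $K$-extremal satisfying \eqref{e:good} each $\phi_j$ is positive somewhere in $J$ and no $u_j$ is constant on $J$.

Suppose that the first assertion fails for arbitrarily small $\delta_m$. Then there are an index $j$, bases with $b_l^n\to\gamma(\theta_l)$, and extremals $q_n=\sum_l\phi_l^nb_l^n$ satisfying \eqref{e:good} with $\phi_j^n\le0$ on $J$. The corresponding bodies $K_n$ tend to $P_m$. By Lemma \ref{l:compact}, a subsequence of $q_n$ converges to a $P_m$-extremal $q$ with $d(q)\le\epsilon_1$.

On $J$, $q_n$ is a nonnegative combination of the vectors $\pm b_l^n$ other than $+b_j^n$, with total weight $h_{K_n}(q_n)$ by \eqref{e:cube}. With $\pi$ the projection onto $\R^4$, this gives $h_{P_m^j}(\pi q_n)\le(1+o(1))h_{K_n}(q_n)$. Hence
\[
\int_Jh_{P_m^j}(q)\le\lim\int_Jh_{K_n}(q_n)=\int_Jh_{P_m}(q),
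\]
which contradicts Lemma \ref{l:vertex}. This fixes $\delta_m$.

If $u_j=-\ip{b_j}q^{(4)}$ were constant on $J$, then $\ip{b_j}q$ would be a polynomial of degree at most four there. But by \eqref{e:basis} and \eqref{e:good} it is within $3\epsilon$ of some $\ip{\gamma(\theta_j)}{S_\alpha}$. So $u_j$ is not constant and, since it takes finitely many values, it has a discontinuity in $J$.

Let $\mathcal M_m$ be the set of invertible $M$ such that the rows of $M^{-1}$ satisfy \eqref{e:basis} after some orthogonal change of the variable $x$. Such a change affects neither $u$ nor $\phi$, and $\mathcal M_m$ is open. Finally, $G$ is the Gram matrix of the $\gamma(\theta_j)$. The rows of $(G+\varepsilon\,\mathrm{Id})^{1/2}$ tend to those of $G^{1/2}$, which are an isometric copy of these vectors. This proves the last assertion.
\end{proof}

\begin{cor}\label{c:OT}
Let $m\ge m_0$. Among the pairs $(M_1,M_2)$ allowed in \cite[Section 4]{OT}, that is, symmetric with $M_1$ positive definite and $M_2$ invertible, there is a nonempty open set for which scalar junctions and junctions where all the inputs chatter both occur on nonempty open sets of initial states. So neither kind is dense or of full measure.
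\end{cor}

\begin{proof}
The condition $M_1M_2\in\mathcal M_m$ is open, and it holds for $M_1=\mathrm{Id}$ and $M_2=(G+\varepsilon\,\mathrm{Id})^{-1/2}$. Apply Theorems \ref{t:scalar} and \ref{t:main}.
\end{proof}

\section{Persistence in Hamiltonian systems}

Consider now the problem (H):
\begin{align*}
\text{minimize }&\ \int_0^\infty c(x)\,dt\\
\text{subject to }&\begin{cases}
\ddot x=f(x)+Mu,\quad |u_j|\le1,\ j=1,\dots,m,\\
(x,\dot x)(0)=z,
\end{cases}
\end{align*}
where:
\begin{enumerate}
\item $f$ and $c$ are $C^\infty$, and $f(0)=0$;
\item $c(x)>0$ for $x\ne0$;
\item $c(x)=\frac12|x|^2+O(|x|^3)$ at the origin.
\end{enumerate}
The Hamiltonian systems of \cite[Section 6]{OT} take this form after a linear change of $x$ that normalizes the Hessian of $c$. As before, $\phi=M^\intercal p$, where $p$ is the adjoint variable of the velocity.

\begin{teo}\label{t:ham}
Let $m\ge m_0$, $M\in\mathcal M_m$, and let $\Omega$ be the set constructed in Theorem \ref{t:main}. There is an open neighborhood $\mathcal O$ of the origin such that {\rm(H)} has a solution for every $z$ in the nonempty open set $\Omega\cap\mathcal O$. Every such solution reaches the origin in finite time, and all its inputs chatter at that junction.
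\end{teo}

\begin{proof}
Write $T(z)$ for the junction time in (F). The set $\{T=1\}$ is compact. The rescaling $y(t)=\lambda^{-2}x(\lambda t)$ turns (H) into the problem with dynamics $\ddot y=f(\lambda^2y)+Mu$ and running cost $\lambda^{-4}c(\lambda^2y)$. As $\lambda\to0$, these converge locally uniformly to the data of (F).

Fix $0<\sigma<1$. For initial states in a compact set, the solutions of (F) with matrix $\sigma M$ are uniformly bounded and supported in a fixed interval. For small $\lambda$ they are admissible in the rescaled problem, since the spare control cancels $f$. Hence the infimum in (H) is $O(T(z)^5)$ for small $z$. A trajectory on which $|(x,\dot x)|$ takes the value $1$ costs at least a fixed positive amount. So for small $z$ minimizing sequences are bounded, and weak compactness of the controls together with Fatou's lemma gives a solution.

Let $\lambda_n\to0$, and let $y_n$ solve the rescaled problems with initial states $z_n\to z$. Subsequences converge in $C^1_{\rm loc}$ to trajectories admissible for (F). By Fatou's lemma, the competitors above and Lemma \ref{l:compact}(2), the cost of such a limit is at most the optimal cost at $z$ for the matrix $\sigma M$. By the same lemma, this tends to the optimal cost for $M$ as $\sigma\to1$. By uniqueness,
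\begin{equation}\label{e:conv}
y_n\ \text{converges in $C^1_{\rm loc}$ to the solution of (F) from $z$.}
\end{equation}

Let $\Sigma$ be the closure of $\Omega\cap\{T=1\}$. The extremals starting in this compact set satisfy \eqref{e:trap}, so at time $1-\tau_1$ their states belong to $\Omega$. By \eqref{e:conv}, if $z\in\Omega$ and $\lambda=T(z)$ is small, then at time $(1-\tau_1)\lambda$ any solution of (H) is at a state $z'\in\Omega$ with $T(z')=(\tau_1+o(1))\lambda$. Here $o(1)\to0$ uniformly as $\lambda\to0$. Take for $\mathcal O$ a small open sublevel set of $T$.

Tails of solutions are solutions, so this step can be iterated. It gives instants $t_n$ at which the states belong to $\Omega$, with $T$-values $\lambda_n$ decreasing geometrically, such that
\[
t_{n+1}-t_n=(1-\tau_1)\lambda_n,\qquad \lambda_{n+1}/\lambda_n\to\tau_1 .
\]
Therefore the origin is reached at $t_c=\lim t_n<\infty$, and $(t_c-t_n)/\lambda_n\to1$. After $t_c$ the solution rests, with $u=0$.

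Apply the Maximum Principle on $[0,t_c+1]$. On the resting arc the control is interior, so $p=0$ there. An abnormal lift would then vanish identically. Thus the lift is normal, and
\begin{equation}\label{e:adj}
\ddot p=Df(x)^\intercal p-\nabla c(x).
\end{equation}
By \eqref{e:conv} and \eqref{e:adj}, a subsequence of $\lambda_n^{-4}p(t_n+\lambda_nt)$ converges uniformly to an extremal $q$ of (F) starting in $\Sigma$. This extremal enters $\Omega$, so each of its switching functions is positive somewhere in $(0,1)$. Hence each $\phi_j$ is positive at instants arbitrarily close to $t_c$.

Differentiating \eqref{e:adj} twice gives $\phi^{(4)}=-M^\intercal Mu+o(1)$ as $t\to t_c$. As in Section 1, the distance from $u$ to a fixed finite set then tends essentially to zero. If $u_j$ were continuous on a left neighborhood of $t_c$, it would therefore have a limit. The rescaled controls converge weakly to the control of $q$, whose $j$-th input would be constant on $(0,1)$. This contradicts Theorem \ref{t:main}.
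\end{proof}

\begin{remark}
Theorem \ref{t:main} says that no input becomes permanently singular before the junction. It does not say that the control is bang-bang, since an input may have singular arcs between its bang arcs. Whether junctions preceded by a purely bang-bang arc can fill an open set for some $m\ge2$ is not decided here.
\end{remark}

\begin{remark}
The numbers $m_0$ and $\delta_m$ come from compactness arguments and are not explicit. The least number of inputs for which scalar junctions can fail to be dense remains to be found.
\end{remark}

\end{document}
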